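\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\defined}{\triangleq}

\title{Which Functions Does Symbol Secrecy Hide?\\
A Subquadratic Converse for Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
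A cipher hides $t$ symbols if its ciphertext is independent of every $t$ of the
$n$ plaintext symbols. Such a cipher is known to protect predicates whose
Fourier spectrum is concentrated on the first $t$ levels. We prove a converse
for plaintexts with independent symbols over any finite alphabet $\calX$. If a
function with values in $[-1,1]$ has Fourier weight $w$ above level
$Ct^{1.997}$, where $C$ is an absolute constant, then some randomized cipher
that hides $t$ symbols shifts its conditional mean by at least $w^2/32$ on
average. This cipher needs at most $t\log(e|\calX|n/t)$ key bits. The converse
rests on a new dimension-free Bernstein--Markov inequality: the Laplacian $L$ of
a product space satisfies $\|LP\|_1\le Ct^{1.997}\|P\|_1$ for every $P$ of degree
at most $t$. To our knowledge, the best previous bound had order $t^2$. That
order is sharp for the supremum norm, and the known methods for lowering it
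break down at $L_1$. Our proof bounds the effect of a random restriction and the
effect of noise with a complex parameter in terms of each other. It also shows
that, for $1\le p<\infty$, polynomials on the Boolean cube with values in a
Banach lattice satisfy an $L_p$ inequality with exponent below $2$ if and only if
the lattice has finite cotype. This answers a question of Eskenazis and
Ivanisvili in the case of lattices, including $\ell_1$. The improvement is
asymptotic, and we do not determine the optimal exponent.
\end{abstract}

\newpage
\tableofcontents

\section{Introduction}

A cipher whose key has less entropy than its message must leak information
\cite{shannon}. The security of such a cipher against an unbounded adversary is
therefore described by saying what remains hidden. One description is local: any
small set of plaintext symbols is independent of the ciphertext. This property
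is easy to certify, since for linear schemes and uniform plaintexts it follows
from the minimum distance of a code. A second description, customary in
cryptography \cite{gm}, is functional: a given function of the plaintext cannot
be estimated much better with the ciphertext than without it.

Calmon, M\'edard, Varia, Duffy, Christiansen and Zeger \cite{calmon} studied the
local property under the name \textit{symbol secrecy} and derived functional
guarantees from it. For uniform bits, they showed that hiding every $t$ symbols
limits the advantage in guessing a balanced predicate to the square root of its
Fourier weight above level $t$ \cite[Section 6.4]{calmon}. The bound says nothing
about a predicate whose spectrum lies higher.

We ask how high the spectrum of a protected function can lie. This is a question
about the limits of symbol secrecy as a security definition, so we look at the
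worst cipher that meets the definition. We treat it in two steps: (i) we express
the worst leakage as an $L_1$ approximation error, and (ii) we bound the
frequencies that a low-degree function can imitate in $L_1$. The first step is a
known duality. The second is the main contribution of this paper.

\subsection{Approximation Approach}

Let $\ell_t(\phi)$ be the largest average shift in the conditional mean of $\phi$
that can be caused by a ciphertext hiding $t$ symbols. This number is the $L_1$
distance from $\phi$ to the functions of degree at most $t$ with the same mean.
The corresponding $L_2$ distance is $\sqrt{W^{>t}(\phi)}$, where $W^{>t}$ denotes
Fourier weight above level $t$. A converse to the bound of \cite{calmon} must
therefore pass from $L_1$ approximation to $L_2$ approximation. The difficulty
is that a good $L_1$ approximation may be exponentially large in $t$ on a rare
event, and then its spectrum need not resemble that of $\phi$.

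\subsection{Spectral Approach}

We overcome this through the Laplacian $L$, which multiplies the $j$th Fourier
level by $j$. For independent symbols and every $P$ of degree at most $t$, we
prove that
\begin{equation}
\label{eq:intro1}
 \|LP\|_1\le Ct^{\alpha}\|P\|_1,\qquad \alpha\defined\frac{1000}{501}<1.997,
\end{equation}
where $C$ does not depend on the number of symbols, their alphabet or their
distributions (Theorem \ref{thm:BM}). For every $\phi$ with values in $[-1,1]$,
this gives
\begin{equation}
\label{eq:intro2}
 \frac1{32}\left(W^{>6Ct^{\alpha}}(\phi)\right)^2\le \ell_t(\phi)\le
 \sqrt{W^{>t}(\phi)}
\end{equation}
(Theorem \ref{thm:main}). There is no additive error, so \eqref{eq:intro2} remains
informative when the leakage is negligible. At the other extreme, a balanced
predicate with vanishing weight on the first $d$ levels can be disclosed with
vanishing error probability while $t$ symbols are perfectly hidden, for any
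$t=o(d^{0.501})$ (Theorem \ref{thm:disclose}). The previously known form of
\eqref{eq:intro1}, with exponent $2$, gives this only for $t=o(\sqrt d)$.

\subsection{Related work}

Symbol secrecy and list-source codes originate in \cite{lists,calmon}. Entropic
security \cite{rw,ds} protects all predicates of a high-entropy message
approximately. It is a separate requirement on the cipher, and does not follow
from symbol secrecy.

The duality that we use is due to Dachman-Soled, Feldman, Tan, Wan and Wimmer
\cite{dftww}, who introduced it to study approximate resilience and agnostic
learning. They also gave a spectral condition for closeness to a $t$-resilient
function, which asks that the weight on the first $t$ levels be exponentially
small in $t$. A related duality, between bounded independence and sandwiching
polynomials, is discussed by Benjamini, Gurel-Gurevich and Peled \cite{bgp}, who
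ask how it compares with $L_2$ approximation. In Gaussian space, Diakonikolas,
Kane, Pittas and Zarifis \cite{dkpz} bounded the $L_1$ error at degree $t$ from
below by noise sensitivity at scale about $t^{-2}$.

On the Boolean cube, the inequality $\|LP\|_1\le t^2\|P\|_1$ appears in Filmus,
Hatami, Keller and Lifshitz \cite[Lemma 5.4]{fhkl}. It comes from Markov's
inequality for polynomials of one variable. The work closest to ours is that of
Eskenazis and Ivanisvili \cite{ei}. They observed that the bound $t^2$ holds for
polynomials with values in any Banach space, and proved that it cannot be
improved unless the space has finite cotype \cite[Theorems 4 and 5]{ei}. For
$1<p<\infty$ they obtained an exponent below $2$ in every $K$-convex space
\cite[Theorem 8]{ei}. For scalar polynomials their exponent is
$2-\frac2\pi\arcsin(2\sqrt{p-1}/p)$, which equals $2$ at $p=1$
\cite[Theorem 14]{ei}. They asked whether finite cotype alone gives a bound
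$o(t^2)$, and named $\ell_1$ as a space that their results leave uncovered
\cite[Section 1.2.3]{ei}.

We take from \cite{ei} the idea of combining bounds on the noise operator at
complex parameters with potential theory. The contraction property on which
their argument relies is unavailable in $L_1$. Our substitute uses two standard
tools, hypercontractivity \cite{bonami} and random restrictions \cite{odonnell}.
The new element is a pair of estimates that can be substituted into each other.

Recent work on Bernstein--Markov inequalities for the gradient includes
\cite{kosov,jiao,chen}. In particular, \cite{chen} shows that the square-root bound
for the Gaussian gradient fails at $p=1$. The related heat smoothing conjecture
of Mendel and Naor, which concerns functions with no low-degree part, was
disproved for $1<p<2$ in \cite{heat}. We know of no earlier $o(t^2)$ bound for the
Laplacian in $L_1$.

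\subsection{Notation}
\label{sec:notation}

We write $[n]\defined\{1,\dots,n\}$ and $X^n\defined(X_1,\dots,X_n)$, and $X^\calJ$
denotes the symbols indexed by $\calJ\subseteq[n]$. The symbols $X_i$ are
independent and take values in a finite set $\calX$. They need not be uniform or
identically distributed. Functions are defined on the support of $X^n$, and
$\|f\|_p\defined(\E|f(X^n)|^p)^{1/p}$. We use $\log$ for base $2$ and $\ln$ for base
$e$. Throughout, $1\le t\le n$.

The space $\calP_t$ of functions of degree at most $t$ is spanned by the
functions of at most $t$ symbols. Its dimension is at most
$\sum_{j\le t}\binom nj(|\calX|-1)^j\le(e|\calX|n/t)^t$. The operator $\Av_\calS$
averages over the symbols in $\calS$, and
\[
 L\defined\sum_{i=1}^n\left(I-\Av_{\{i\}}\right).
\]
Every function has an orthogonal (Efron--Stein) decomposition
$f=\sum_{\calJ}f_\calJ$, in which $f_\calJ$ depends only on $X^\calJ$ and
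$Lf_\calJ=|\calJ|f_\calJ$ \cite[Chap. 8]{odonnell}. For real $d\ge0$, let
\[
 W^{\le d}(f)\defined\sum_{|\calJ|\le d}\|f_\calJ\|_2^2,\qquad
 W^{>d}(f)\defined\sum_{|\calJ|>d}\|f_\calJ\|_2^2 .
\]
The \textit{cube} is $\{-1,1\}^n$ with the uniform distribution. There
$f_\calJ=\hat f(\calJ)\chi_\calJ$, where $\chi_\calJ(x)\defined\prod_{i\in\calJ}x_i$.

\subsection{Communication and threat model}

Alice and Bob hold a uniformly distributed key that is independent of $X^n$.
Alice computes a ciphertext $Y$, with values in a finite set, from which Bob must
recover $X^n$ without error. Unlike in \cite{calmon}, Alice may use private
randomness. Eve sees $Y$, knows the source distribution and the cipher, and has
unlimited computing power. We say that a random variable $Y$ \textit{hides $t$
symbols} if $I(X^\calJ;Y)=0$ whenever $|\calJ|\le t$. In the notation of
\cite{calmon}, this is the condition $\mu_0(X^n|Y)\ge t/n$ on the absolute symbol
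secrecy. Equivalently, $\E[P|Y]=\E P$ for all $P\in\calP_t$.

\subsection{Organization of the paper}

Section \ref{sec:leak} defines function leakage and reduces it to approximation.
Section \ref{sec:BM} proves \eqref{eq:intro1}, and Section \ref{sec:converse} derives
the converse bounds from it. Section \ref{sec:discussion} treats Banach lattices
and other applications, and Section \ref{sec:conc} lists what remains open. The
proof for lattices is in the appendix.

\section{Function Leakage}
\label{sec:leak}

In this section we measure how much a ciphertext that hides $t$ symbols can
reveal about a function, and we show that the worst case is attained by a cipher
with a short key.

\begin{defn}
The \textit{leakage} of a real function $\phi$ through a finitely valued random
variable $Y$, and its \textit{leakage at order $t$}, are
\[
 \ell(\phi|Y)\defined\E\big|\E[\phi|Y]-\E\phi\big|,\qquad
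 \ell_t(\phi)\defined\sup\left\{\ell(\phi|Y)\mid Y\text{ hides $t$ symbols}\right\}.
\]
\end{defn}

The following examples relate this quantity to the criteria used in
\cite{calmon}.

\begin{example}[Error probability]
\label{ex:error}
Let $\phi$ be a balanced predicate, meaning that $\phi\in\{-1,1\}$ and $\E\phi=0$.
Eve's best guess is the sign of $\E[\phi|Y]$, and it is wrong with probability
$\frac12(1-\ell(\phi|Y))$.
\end{example}

\begin{example}[Mean-squared error]
If $|\phi|\le1$, observing $Y$ lowers the minimum mean-squared error by
$\mathrm{Var}(\phi)-\mmse(\phi|Y)=\E|\E[\phi|Y]-\E\phi|^2$. This lies between
$\ell(\phi|Y)^2$ and $2\ell(\phi|Y)$.
\end{example}

The next proposition is the duality of \cite{dftww}, adapted to our definition.

\begin{prop}
\label{prop:dual}
For every real function $\phi$,
\[
 \ell_t(\phi)=\min\left\{\|\phi-P\|_1\mid P\in\calP_t,\ \E P=\E\phi\right\},
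\]
and the supremum defining $\ell_t(\phi)$ is attained by a binary random variable.
\end{prop}

\begin{proof}
If $Y$ hides $t$ symbols and $P$ is as above, then
$\E[\phi|Y]-\E\phi=\E[\phi-P|Y]$. Hence $\ell(\phi|Y)\le\|\phi-P\|_1$.

The minimum is the $L_1$ distance from $\phi-\E\phi$ to the subspace of mean-zero
elements of $\calP_t$. By the Hahn--Banach theorem, it equals $\E[(\phi-\E\phi)g]$
for some $g$ that is orthogonal to this subspace and satisfies $|g|\le1$. Draw
$Z\in\{-1,1\}$ with $\E[Z|X^n]=g(X^n)$. Orthogonality gives $\E[Z|X^\calJ]=\E Z$ for
$|\calJ|\le t$. Since $Z$ is binary, it hides $t$ symbols. Finally,
$\ell(\phi|Z)\ge\E[(\phi-\E\phi)Z]=\E[(\phi-\E\phi)g]$.
\end{proof}

We now place $Z$ inside a ciphertext. The construction combines a decomposition
into vertices, as used for perfect sample privacy in \cite{rrg}, with the
conversion of a list into a cipher from \cite{calmon}.

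\begin{lem}
\label{lem:cipher}
Let $\calV$ be a $D$-dimensional space of real functions that contains the
constants. Let $Z$ be finitely valued, with $\E[v|Z]=\E v$ for all $v\in\calV$.
There is a cipher with $D$ equally likely keys whose ciphertext $Y$ determines
$Z$ and satisfies $\E[v|Y]=\E v$ for all $v\in\calV$.
\end{lem}

\begin{proof}
Each posterior $p_{X^n|Z}(\cdot|z)$ lies in the polytope of vectors $\nu\ge0$ such
that $\sum_x\nu(x)v(x)=\E v$ for all $v\in\calV$. A vertex of this polytope has at
most $D$ nonzero entries. Write the posterior as a convex combination
$\sum_j\lambda_{z,j}\nu_{z,j}$ of vertices, and give $(X^n,Z,J)$ the distribution
$p_Z(z)\lambda_{z,j}\nu_{z,j}(x)$.

Given $X^n$, Alice draws $(Z,J)$ from its conditional distribution. She sends
this pair, together with the sum modulo $D$ of the key and the position of $X^n$
in the support of $\nu_{Z,J}$. Bob subtracts the key and recovers $X^n$. The sum
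is uniform and independent of $(X^n,Z,J)$, so Eve's posterior is $\nu_{Z,J}$, which
lies in the polytope.
\end{proof}

Taking $\calV=\calP_t$ shows that $\ell_t(\phi)$ is attained by a cipher that hides
$t$ symbols and uses at most $t\log(e|\calX|n/t)$ key bits. Every lower bound on
$\ell_t(\phi)$ below is thus a statement about such a cipher.

\section{A Subquadratic Bernstein--Markov Inequality}
\label{sec:BM}

This section is devoted to the following theorem. Recall that
$\alpha=1000/501$.

\begin{thm}
\label{thm:BM}
Every complex-valued function $Q$ of degree at most $t$ on the cube satisfies
\begin{equation}
\label{eq:BMcube}
 \|LQ\|_1\le e\,(635\,t)^{\alpha}\,\|Q\|_1 .
\end{equation}
For arbitrary independent symbols, every $P\in\calP_t$ satisfies
\begin{equation}
\label{eq:BM}
 \|LP\|_1\le M_t\|P\|_1,\qquad M_t\defined2\min\left\{t^2,\ e\,(635\,t)^{\alpha}\right\}.
\end{equation}
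\end{thm}

Until the last step of the proof we work on the cube, with $n$ and $t$ fixed and
with complex-valued functions.

\subsection{Noise and random restrictions}

We use Bonami's hypercontractive inequality \cite{bonami}, \cite[Chap.
9]{odonnell}: for every function $f$ on a cube and $0\le\delta\le1$,
\begin{equation}
\label{eq:hyper}
 \sum_\calJ\delta^{|\calJ|}|\hat f(\calJ)|^2\le\|f\|_{1+\delta}^2 .
\end{equation}
If $f$ has degree at most $t$, the case $\delta=1/3$ and H\"older's inequality give
$3^{-t/2}\|f\|_2\le\|f\|_{4/3}\le\|f\|_1^{1/2}\|f\|_2^{1/2}$. Therefore
\begin{equation}
\label{eq:moment}
 \|f\|_2\le3^t\|f\|_1 .
\end{equation}

For $z\in\mathbb C$ and $\calS\subseteq[n]$, define the noise operators by
$N_z\chi_\calJ\defined z^{|\calJ|}\chi_\calJ$ and
$N_z^\calS\chi_\calJ\defined z^{|\calJ\cap\calS|}\chi_\calJ$. We write $\calS\sim s$
for a random set that contains each index independently with probability $s$.
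Evaluating on each $\chi_\calJ$ shows that
\begin{equation}
\label{eq:dilute}
 \E_{\calS\sim s}\,N_w^\calS=N_{1-s+sw}.
\end{equation}

\begin{defn}
For $0\le s\le1$ and $r\ge1$, the \textit{local $L_r$ norm at scale $s$} is
\[
 \|Q\|_{s,r}\defined\E_{\calS\sim s}\,\E_x\left[\big(\Av_\calS|Q|^r\big)^{1/r}(x)\right].
\]
With suprema taken over nonzero $Q$ of degree at most $t$, let
\[
 F(s)\defined\ln\sup_Q\frac{\|Q\|_{s,2}}{\|Q\|_1},\qquad
 u(z)\defined\ln\sup_Q\frac{\|N_zQ\|_1}{\|Q\|_1}.
\]
\end{defn}

In words, $\|Q\|_{s,r}$ is the expected $L_r$ norm of $Q$ after the coordinates
outside $\calS$ are fixed at random. In particular, $\|Q\|_{s,1}=\|Q\|_1$. The
function $F$ measures how unevenly $Q$ can be spread over a random subcube.

Testing on constants shows that $F\ge0$ and $u\ge0$. The function $u$ is
continuous. It is also subharmonic, since it is the supremum of
$\ln|\E[g\,N_zQ]|$ over $\|Q\|_1\le1$ and $|g|\le1$, and $\E[g\,N_zQ]$ is a
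polynomial in $z$. We will need three crude bounds:
\begin{equation}
\label{eq:crude}
 F(s)\le t\ln3,\qquad F(s)\le 3^tns,\qquad u(z)\le t\ln 6\quad\text{for }|z|\le2 .
\end{equation}
The first is \eqref{eq:moment} applied on each subcube. The second follows in the
same way, because $\calS$ is nonempty with probability at most $ns$. The third
follows from $\|N_zQ\|_1\le\|N_zQ\|_2\le2^t\|Q\|_2$ and \eqref{eq:moment}.

Finally, let $0\le\delta\le1$ and $\lambda\defined2\delta/(1+\delta)\le2\delta$. Apply
H\"older's inequality on each subcube, and then to the average over subcubes. For
$Q$ of degree at most $t$, this gives
\begin{equation}
\label{eq:holder}
 \|Q\|_{s,1+\delta}\le\|Q\|_{s,1}^{1-\lambda}\|Q\|_{s,2}^{\lambda}
 \le e^{2\delta F(s)}\|Q\|_1 .
\end{equation}

\subsection{Two estimates}

The first lemma bounds $u$ by $F$. Its essential feature is the quadratic
dependence on $w$.

\begin{lem}
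\label{lem:uF}
For $0\le s\le1$ and complex $w$ with $|w|\le1$,
\[
 u(1-s+sw)\le2|w|^2F(s).
\]
\end{lem}

\begin{proof}
Fix $\calS$ and the coordinates outside $\calS$, and let $f$ be the resulting
restriction of $Q$. By the Cauchy--Schwarz inequality, Parseval's identity and
\eqref{eq:hyper},
\[
 \Av_\calS|N_w^\calS Q|\le
 \Big(\sum_{\calJ\subseteq\calS}|w|^{2|\calJ|}|\hat f(\calJ)|^2\Big)^{1/2}
 \le\|f\|_{1+|w|^2}.
\]
We average this bound and use \eqref{eq:dilute} and \eqref{eq:holder}:
\[
 \|N_{1-s+sw}Q\|_1\le\E_{\calS\sim s}\|N_w^\calS Q\|_1\le\|Q\|_{s,1+|w|^2}
 \le e^{2|w|^2F(s)}\|Q\|_1 .\qedhere
\]
\end{proof}

The second lemma bounds $F$ at a fine scale by $u$ and a small multiple of $F$ at
a coarser scale.

\begin{lem}
\label{lem:Fu}
For $0<s<1$ and $0<\delta\le1$,
\[
 F(\delta s)\le u\left(\frac{1-\delta s}{1-s}\right)+2\delta F(s).
\]
\end{lem}

\begin{proof}
Let $\rho\defined(1-s)/(1-\delta s)\in(0,1]$. Given $P$ of degree at most $t$, put
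$Q\defined N_{1/\rho}P$, which also has degree at most $t$. Draw $\calS\sim s$, and
form $\calR\subseteq\calS$ by keeping each element independently with probability
$\delta$. Then $\calR\sim\delta s$. Given $\calR$, the indices outside $\calR$ fall
outside $\calS$ independently, each with probability $\rho$. Consequently,
\[
 \E\left[\Av_{\calS\setminus\calR}Q\,\middle|\,\calR\right]=N_\rho^{[n]\setminus\calR}Q,
 \qquad\text{while}\qquad P=N_\rho^{\calR}N_\rho^{[n]\setminus\calR}Q .
\]
The operator $N_\rho^\calR$ contracts the $L_2$ norm in the coordinates of $\calR$.
The triangle inequality for that norm then gives, at every point $x$,
\begin{equation}
\label{eq:mink}
 \big(\Av_\calR|P|^2\big)^{1/2}\le
 \E\left[\big(\Av_\calR|\Av_{\calS\setminus\calR}Q|^2\big)^{1/2}\,\middle|\,\calR\right].
\end{equation}

Take the expectation of \eqref{eq:mink} over $\calR$ and $x$. The left side becomes
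$\|P\|_{\delta s,2}$. To bound the right side, fix $\calS$ and the coordinates
outside $\calS$, and let $f$ be the restriction of $Q$. Then
$\Av_\calR|\Av_{\calS\setminus\calR}Q|^2=\sum_{\calJ\subseteq\calR}|\hat f(\calJ)|^2$. By
Jensen's inequality and \eqref{eq:hyper},
\[
 \E_{\calR|\calS}\Big(\sum_{\calJ\subseteq\calR}|\hat f(\calJ)|^2\Big)^{1/2}
 \le\Big(\sum_{\calJ\subseteq\calS}\delta^{|\calJ|}|\hat f(\calJ)|^2\Big)^{1/2}
 \le\|f\|_{1+\delta}.
\]
Together with \eqref{eq:holder} and the definition of $u$, this yields
\[
 \|P\|_{\delta s,2}\le\|Q\|_{s,1+\delta}\le e^{2\delta F(s)}\|Q\|_1
 \le e^{2\delta F(s)+u(1/\rho)}\|P\|_1 .\qedhere
\]
\end{proof}

\subsection{Combining the estimates}

\begin{proof}[Proof of Theorem \ref{thm:BM}]
Set
\[
 \gamma\defined\frac1\alpha=0.501,\qquad\theta\defined\frac{\pi}{250},\qquad
 \kappa\defined\cos\big(\gamma(\pi-\theta)\big)=\sin(0.001004\,\pi).
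\]
We use the numerical bounds $\kappa>0.00315$, $2\tan^2\theta<0.00032$ and
$16^\gamma<4.02$. Let
\[
 \Lambda\defined\sup_{0<s\le1}\frac{F(s)}{s^\gamma},\qquad
 U\defined\max\{0.11\,\Lambda,\ 635\,t\}.
\]
By the second bound in \eqref{eq:crude}, $\Lambda$ is finite, although so far it may
depend on $n$.

\smallskip
\textit{Step 1: $u(1+\zeta)\le U|\zeta|^\gamma$ for all $|\zeta|\le1$.}
Suppose first that $\zeta=-re^{i\varphi}$ with $0\le r\le1$ and $|\varphi|\le\theta$.
Then $1+\zeta=1-s+sw$ for $s=r\cos\varphi$ and $w=-i\tan\varphi$. Lemma
\ref{lem:uF} gives
\begin{equation}
\label{eq:thin}
 u(1+\zeta)\le2\tan^2\theta\;\Lambda r^\gamma\le\kappa Ur^\gamma ,
\end{equation}
which proves the claim for these points.

The remaining points lie in the sector
$\Sigma\defined\{re^{i\varphi}\mid0\le r\le1,\ |\varphi|\le\pi-\theta\}$. The function
$h(re^{i\varphi})\defined r^\gamma\cos(\gamma\varphi)$ is continuous on $\Sigma$ and
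harmonic in its interior, and $\kappa r^\gamma\le h\le r^\gamma$. On the two straight
edges of $\Sigma$, we have $u(1+\zeta)\le Uh(\zeta)$ by \eqref{eq:thin}. On the arc
$r=1$, the same bound follows from \eqref{eq:crude}, since
$t\ln6<2t\le\kappa U$. As $u$ is subharmonic, the maximum principle gives
$u(1+\zeta)\le Uh(\zeta)\le U|\zeta|^\gamma$ throughout $\Sigma$.

\smallskip
\textit{Step 2: $\Lambda\le8.1\,U$.}
Apply Lemma \ref{lem:Fu} with $\delta=1/16$ and $0<s\le1/16$. Here
$(1-\delta s)/(1-s)=1+\zeta$ with $0\le\zeta=(1-\delta)s/(1-s)\le s$. By Step 1,
\[
 F(s/16)\le(U+\Lambda/8)\,s^\gamma .
\]
Thus $F(r)/r^\gamma\le4.02\,(U+\Lambda/8)$ for $0<r\le1/256$. For $1/256\le r\le1$,
\eqref{eq:crude} gives $F(r)/r^\gamma\le256^\gamma t\ln3<18t<U$. Hence
$\Lambda\le4.02\,(U+\Lambda/8)$, and the claim follows because $\Lambda$ is finite.

\smallskip
\textit{Step 3: the cube.}
By Step 2, $0.11\,\Lambda\le0.891\,U<U$. The definition of $U$ then forces
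$U=635\,t$. Now $LQ$ is the derivative of $z\mapsto N_zQ$ at $z=1$. We apply
Cauchy's formula on the circle $|z-1|=r$ with $r=(635\,t)^{-\alpha}$. By Step 1,
\[
 \|LQ\|_1\le r^{-1}e^{Ur^\gamma}\|Q\|_1=e\,(635\,t)^\alpha\|Q\|_1 ,
\]
which is \eqref{eq:BMcube}. Combined with the bound $\|LQ\|_1\le t^2\|Q\|_1$ of
\cite{fhkl}, \cite[Theorem 4]{ei}, this gives $\|LQ\|_1\le\frac12M_t\|Q\|_1$ on the
cube.

\smallskip
\textit{Step 4: arbitrary independent symbols.}
Let $(X_i^{+1})_{i\le n}$ and $(X_i^{-1})_{i\le n}$ be independent copies of $X^n$.
For $P\in\calP_t$, define a random function on the cube by
$Q(x)\defined P(X_1^{x_1},\dots,X_n^{x_n})$. It has degree at most $t$, and
$\E\|Q\|_1=\|P\|_1$. For each fixed $x$,
\[
 LQ(x)=\frac12\sum_{i=1}^n\big(Q(x)-Q(x^{\oplus i})\big),
\]
where $x^{\oplus i}$ is $x$ with its $i$th sign changed. The conditional
expectation of this sum given $(X_1^{x_1},\dots,X_n^{x_n})$ is
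$\frac12(LP)(X_1^{x_1},\dots,X_n^{x_n})$. Therefore
\[
 \tfrac12\|LP\|_1\le\E\|LQ\|_1\le\tfrac12M_t\,\E\|Q\|_1=\tfrac12M_t\|P\|_1 .\qedhere
\]
\end{proof}

\begin{remark}
The existence of some exponent below $2$ does not depend on the numerical values.
For $\gamma=\frac12+\eta$ with $\eta$ small, the maximum principle requires an angle
$\theta$ of order $\eta$ and loses a factor $1/\kappa$ of order $1/\eta$. Lemma
\ref{lem:uF} gains a factor of order $\eta^2$, and Step 2 loses only a constant. The
product of these factors tends to zero with $\eta$.
\end{remark}

\section{From Function Secrecy to Fourier Concentration}
\label{sec:converse}

We now return to the secrecy problem. The arguments in this section accept any
valid constant in \eqref{eq:BM}, and it is Theorem \ref{thm:BM} that makes their
conclusions subquadratic.

\subsection{Bounded Functions}

\begin{thm}
\label{thm:main}
Let $X_1,\dots,X_n$ be independent and let $\phi$ take values in $[-1,1]$. Then
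\begin{equation}
\label{eq:main}
 \frac1{32}\left(W^{>6M_t}(\phi)\right)^2\le\ell_t(\phi)\le\sqrt{W^{>t}(\phi)},
\end{equation}
where $M_t=O(t^{\alpha})$ is given in \eqref{eq:BM}.
\end{thm}

\begin{proof}
For the upper bound, take $P=\sum_{|\calJ|\le t}\phi_\calJ$ in Proposition
\ref{prop:dual} and use $\|\cdot\|_1\le\|\cdot\|_2$.

For the lower bound, let $P$ attain the minimum in Proposition \ref{prop:dual} and
write $\ell\defined\ell_t(\phi)$. The constant $\E\phi$ is a competitor, so
$\ell\le\|\phi-\E\phi\|_1\le\|\phi-\E\phi\|_2\le1$. Hence
\begin{equation}
\label{eq:Pnorm}
 \|P-\E\phi\|_1\le2 .
\end{equation}
Let $s\defined1/(8M_t)$ and $G\defined I-e^{-sL}$. For $\tau\ge0$, the operator
$e^{-\tau L}=\prod_i\big(e^{-\tau}I+(1-e^{-\tau})\Av_{\{i\}}\big)$ contracts $L_1$, so
$G$ has norm at most $2$ on $L_1$. Moreover, $G=\int_0^se^{-\tau L}L\,d\tau$ maps
$\calP_t$ to itself, and by Theorem \ref{thm:BM} its norm on $\calP_t$ is at most
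$sM_t=1/8$. Since $G$ annihilates constants, for every integer $j\ge1$,
\[
 \|G^j\phi\|_1\le\|G^j(\phi-P)\|_1+\|G^j(P-\E\phi)\|_1\le2^j\ell+2\cdot8^{-j}.
\]

Put $w\defined W^{>6M_t}(\phi)$, and assume $w>0$, since otherwise there is nothing
to prove. If $|\calJ|>6M_t$, then $1-e^{-s|\calJ|}\ge1-e^{-3/4}>1/2$. Using
$|\phi|\le1$, we find
\[
 2^{-j}w\le\sum_\calJ\big(1-e^{-s|\calJ|}\big)^j\|\phi_\calJ\|_2^2
 =\E[\phi\,G^j\phi]\le\|G^j\phi\|_1 .
\]
Thus $w\le4^j\ell+2\cdot4^{-j}$. As $w\le1$, there is $j\ge1$ with
$4/w\le4^j<16/w$. For this $j$ we obtain $w/2\le16\ell/w$, which is the lower bound.
\end{proof}

For balanced predicates of uniform bits, the upper bound in \eqref{eq:main} is the
bound of \cite{calmon}. The lower bound shows that a spectral condition of the
same form is necessary. If $\phi$ leaks at most $2^{-k}$ through every cipher that
hides $t$ symbols, then its weight above level $6M_t$ is at most
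$\sqrt{32}\cdot2^{-k/2}$, and this level does not depend on $k$.

\begin{example}[Sensitive predicates]
Let $\phi$ be a predicate of $n$ uniform bits that changes value with probability
at least $c$ when one random bit is flipped. Then $\E[\phi\,L\phi]\ge cn$, so
$W^{>cn/2}(\phi)\ge c/2$. By Theorem \ref{thm:main}, $\ell_t(\phi)\ge c^2/128$
whenever $12M_t\le cn$. For fixed $c$ and large $n$, hiding $o(n^{0.501})$ symbols
therefore guarantees small leakage for no such predicate.
\end{example}

\subsection{One-Bit Functions}

The lower bound in \eqref{eq:main} is never more than $1/32$. For predicates, a
truncation argument shows that the leakage can approach its largest possible
value.

\begin{thm}
\label{thm:disclose}
Let $X_1,\dots,X_n$ be independent, let $\phi$ take values in $\{-1,1\}$, and let
$d>0$. Then every real $P\in\calP_t$ satisfies
\begin{equation}
\label{eq:far}
 \|\phi-P\|_1\ge1-\sqrt{W^{\le d}(\phi)}-\sqrt{2M_t/d}.
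\end{equation}
If $\phi$ is balanced, there is a cipher that hides $t$ symbols, uses at most
$t\log(e|\calX|n/t)$ key bits, and admits an estimator $\hat\phi$ with
\begin{equation}
\label{eq:error}
 \Pr\{\hat\phi(Y)\ne\phi(X^n)\}\le\frac12\left(\sqrt{W^{\le d}(\phi)}+\sqrt{2M_t/d}\right).
\end{equation}
\end{thm}

\begin{proof}
We may assume $\|P\|_1\le2$, since otherwise $\|\phi-P\|_1\ge1$. Let
$g\defined\max\{-1,\min\{1,P\}\}$. Let $\Delta_if$ be the change in $f$ when $X_i$ is
replaced by an independent copy. For real $f$ and $f'$,
\[
 \E[f\,Lf']=\frac12\sum_{i=1}^n\E[\Delta_if\,\Delta_if'].
\]
Truncation is nondecreasing and $1$-Lipschitz, so
$(\Delta_ig)^2\le\Delta_ig\,\Delta_iP$. By Theorem \ref{thm:BM},
\[
 d\,W^{>d}(g)\le\E[g\,Lg]\le\E[g\,LP]\le\|LP\|_1\le2M_t .
\]
We split $\E[\phi g]$ at level $d$ and apply the Cauchy--Schwarz inequality to each
part. As $\|\phi\|_2=1$ and $\|g\|_2\le1$,
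\[
 \E[\phi g]\le\sqrt{W^{\le d}(\phi)}+\sqrt{2M_t/d}.
\]
Since $|\phi-P|\ge|\phi-g|=1-\phi g$ at every point, \eqref{eq:far} follows.
Inequality \eqref{eq:error} then follows from Proposition \ref{prop:dual}, Lemma
\ref{lem:cipher} and Example \ref{ex:error}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We describe three further consequences of the preceding arguments.

\subsection{Polynomials with values in a Banach lattice}

A Banach space $\calB$ has \textit{finite cotype} if there are $q,C<\infty$ such
that $(\sum_j\|y_j\|^q)^{1/q}\le C\,\E\|\sum_j\varepsilon_jy_j\|$ for all finite
sequences $(y_j)$ in $\calB$, where the $\varepsilon_j$ are independent random
signs. The spaces $\ell_1$ and $L_1$ are lattices with finite cotype that are not
$K$-convex. For a function $Q$ from the cube to $\calB$, let
$\|Q\|_{L_p(\calB)}\defined(\E\|Q\|^p)^{1/p}$. The next theorem settles the question
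in \cite[Section 1.2.3]{ei} for lattices.

\begin{thm}
\label{thm:lattice}
Let $\calB$ be a complex Banach lattice and $1\le p<\infty$. Then $\calB$ has finite
cotype if and only if there are $\alpha'<2$ and $C<\infty$, depending only on
$\calB$ and $p$, such that
\[
 \|LQ\|_{L_p(\calB)}\le C\,t^{\alpha'}\|Q\|_{L_p(\calB)}
\]
for all $n$, all $t$, and all $Q:\{-1,1\}^n\to\calB$ of degree at most $t$.
\end{thm}

\begin{proof}
By \cite[Theorem 5]{ei}, a Banach space has finite cotype if, for some $t$, such an
inequality holds in all dimensions with a constant smaller than $t^2$. This gives
one implication. The other is proved in the appendix.
\end{proof}

\subsection{Approximate resilience}

Following \cite{dftww}, a predicate $\phi$ on the cube is
\textit{$\epsilon$-approximately $t$-resilient} if $\|\phi-g\|_1\le\epsilon$ for some
$g$ with values in $[-1,1]$ that is orthogonal to $\calP_t$. By the duality theorem
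of \cite{dftww}, this holds if and only if the $L_1$ distance from $\phi$ to
$\calP_t$ is at least $1-\epsilon$. Inequality \eqref{eq:far} therefore gives the
following.

\begin{cor}
For every $d>0$, every predicate $\phi$ on the cube is $\epsilon$-approximately
$t$-resilient with $\epsilon=\sqrt{W^{\le d}(\phi)}+\sqrt{2M_t/d}$.
\end{cor}

Thus $W^{\le d}(\phi)=o(1)$ suffices for $o(1)$-approximate resilience of any order
$o(d^{0.501})$, however slowly the weight decays. Approximate resilience is the
hypothesis of the statistical query lower bounds for agnostic learning in
\cite{dftww}.

\subsection{Protecting additional functions}

Our converse concerns the worst cipher that hides $t$ symbols, and a particular
cipher may protect much more. For instance, let $\phi_1,\dots,\phi_m$ be
predicates. Apply Lemma \ref{lem:cipher} with $Z$ constant and with $\calV$ spanned
by $\calP_t$ and these predicates. The resulting cipher has at most
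$\dim\calP_t+m$ keys, hides $t$ symbols, and makes each $\phi_i$ independent of the
ciphertext. We make no claim about its running time. A predicate with a high
spectrum can thus be protected with little extra key, provided that it is
included in the design of the cipher.

\section{Conclusions}
\label{sec:conc}

For plaintexts with independent symbols, we bounded the worst leakage of a
bounded function under absolute symbol secrecy from both sides by its Fourier
tail. Concentration on the first $t$ levels is sufficient for protection, and
concentration on the first $O(t^{1.997})$ levels is necessary. The necessity comes
from a Bernstein--Markov inequality in $L_1$ with exponent below $2$, and such an
inequality holds in every Banach lattice of finite cotype.

The exponent $\alpha$ has not been optimized. The constant in \eqref{eq:BMcube} is
so large that the quadratic term in $M_t$ is the smaller one at any practical
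block length. The best exponent remains open, as does the question of Eskenazis
and Ivanisvili for general Banach spaces of finite cotype.

\begin{thebibliography}{99}

\bibitem{shannon}
C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst.
Tech. J.}, vol.~28, no.~4, pp. 656--715, 1949.

\bibitem{gm}
S.~Goldwasser and S.~Micali, ``Probabilistic encryption,'' \emph{J. Comput. Syst.
Sci.}, vol.~28, no.~2, pp. 270--299, 1984.

\bibitem{calmon}
F.~P. Calmon, M.~M\'edard, M.~Varia, K.~R. Duffy, M.~M. Christiansen, and L.~M.
Zeger, ``Hiding symbols and functions: New metrics and constructions for
information-theoretic security,'' arXiv:1503.08513, 2015.

\bibitem{lists}
F.~P. Calmon, M.~M\'edard, L.~M. Zeger, J.~Barros, M.~M. Christiansen, and K.~R.
Duffy, ``Lists that are smaller than their parts: A coding approach to tunable
secrecy,'' in \emph{Proc. 50th Allerton Conf.}, 2012.

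\bibitem{rw}
A.~Russell and H.~Wang, ``How to fool an unbounded adversary with a short key,''
\emph{IEEE Trans. Inf. Theory}, vol.~52, no.~3, pp. 1130--1140, 2006.

\bibitem{ds}
Y.~Dodis and A.~Smith, ``Entropic security and the encryption of high entropy
messages,'' in \emph{Proc. Theory of Cryptography Conf.}, 2005, pp. 556--577.

\bibitem{dftww}
D.~Dachman-Soled, V.~Feldman, L.-Y. Tan, A.~Wan, and K.~Wimmer, ``Approximate
resilience, monotonicity, and the complexity of agnostic learning,'' in
\emph{Proc. SODA}, 2015; arXiv:1405.5268.

\bibitem{bgp}
I.~Benjamini, O.~Gurel-Gurevich, and R.~Peled, ``On $k$-wise independent
distributions and Boolean functions,'' arXiv:1201.3261, 2012.

\bibitem{dkpz}
I.~Diakonikolas, D.~M. Kane, T.~Pittas, and N.~Zarifis, ``The optimality of
polynomial regression for agnostic learning under Gaussian marginals in the SQ
model,'' in \emph{Proc. COLT}, 2021.

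\bibitem{fhkl}
Y.~Filmus, H.~Hatami, N.~Keller, and N.~Lifshitz, ``On the sum of the $L_1$
influences of bounded functions,'' \emph{Israel J. Math.}, vol. 214, 2016.

\bibitem{ei}
A.~Eskenazis and P.~Ivanisvili, ``Polynomial inequalities on the Hamming cube,''
\emph{Probab. Theory Related Fields}, vol. 178, 2020. Statements are numbered as
in arXiv:1902.02406.

\bibitem{bonami}
A.~Bonami, ``\'Etude des coefficients de Fourier des fonctions de $L^p(G)$,''
\emph{Ann. Inst. Fourier}, vol.~20, no.~2, pp. 335--402, 1970.

\bibitem{odonnell}
R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press,
2014.

\bibitem{kosov}
E.~Kosov, ``Dimension-free Markov--Bernstein inequalities for product measures,''
arXiv:2606.13575, 2026.

\bibitem{jiao}
Y.~Jiao, S.~Luo, D.~Zanin, and D.~Zhou, ``Sharp fractional Riesz estimates on the
hypercube,'' arXiv:2609.09040, 2026.

\bibitem{chen}
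F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang, ``Sharp Gaussian divergence and
Bernstein--Markov inequalities,'' arXiv:2609.32851, 2026.

\bibitem{heat}
``A counterexample to Mendel--Naor heat smoothing for $1<p<2$,''
arXiv:2612.36345, 2026.

\bibitem{rrg}
B.~Rassouli, F.~E. Rosas, and D.~G\"und\"uz, ``Data disclosure under perfect sample
privacy,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~15, 2020.

\bibitem{lt}
J.~Lindenstrauss and L.~Tzafriri, \emph{Classical Banach Spaces II: Function
Spaces}. Springer, 1979.

\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:lattice}}

Let $\calB$ have finite cotype. We use the following facts from \cite[Sections
1.d and 1.f]{lt}.
\begin{enumerate}
\item An inequality between continuous, positively homogeneous expressions of
degree one in finitely many scalars remains true for elements of $\calB$.
\item For $y,y'\ge0$ and $0<\lambda<1$, we have
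$\|y^{1-\lambda}(y')^\lambda\|\le\|y\|^{1-\lambda}\|y'\|^\lambda$.
\item For every sufficiently large $q<\infty$, there is an equivalent lattice norm
for which
\begin{equation}
\label{eq:concave}
 \Big(\sum_j\|y_j\|^q\Big)^{1/q}\le\Big\|\Big(\sum_j|y_j|^q\Big)^{1/q}\Big\|
\end{equation}
holds for all finite sequences $(y_j)$.
\end{enumerate}
Fix such a norm, with $q\ge p$ an even integer. The change of norm affects only
the constant $C$.

\medskip
\textit{Scalar inequalities.}
The dual form of \eqref{eq:hyper} is $\|N_{1/\sqrt{q-1}}f\|_q\le\|f\|_2$. With
\eqref{eq:hyper} and \eqref{eq:moment}, it gives
\begin{align}
 \|N_wf\|_q&\le\|f\|_{1+\delta}&&\text{if }\delta=(q-1)|w|^2\le1,\label{eq:s1}\\
 \|N_zf\|_q&\le(6\sqrt q)^t\|f\|_1&&\text{if }|z|\le2\text{ and $f$ has degree at most }t.
 \label{eq:s2}
\end{align}
We also claim that, if $\delta=2^q\varepsilon\le1$, then
\begin{equation}
\label{eq:s3}
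 \Big(\E_{\calR\sim\varepsilon}\big\|\Av_{[n]\setminus\calR}f\big\|_q^q\Big)^{1/q}
 \le\|f\|_{1+\delta}.
\end{equation}
The map sending $f$ to $(\calR,x)\mapsto\Av_{[n]\setminus\calR}f(x)$ is a tensor power
of a positive operator. Since $1+\delta\le q$, Minkowski's inequality reduces
\eqref{eq:s3} to the case $n=1$. Positivity and scaling reduce it further to
$f(x)=1+ax$ with $a\in[-1,1]$. In that case the $q$th power of the left side is
\[
 1+\varepsilon\sum_{j\ge1}\binom q{2j}a^{2j}\le1+\delta a^2\le(1+\delta a^2)^{q/2}
 \le\|f\|_{1+\delta}^q ,
\]
where the last step is \eqref{eq:hyper}. By the first fact above,
\eqref{eq:s1}--\eqref{eq:s3} also hold as inequalities between elements of $\calB$.

\medskip
\textit{Local norms.}
Write $\|Q\|_*\defined\|Q\|_{L_p(\calB)}$, and redefine
\[
 \|Q\|_{s,r}\defined\Big(\E_{\calS\sim s}\E_x
 \big\|(\Av_\calS|Q|^r)^{1/r}(x)\big\|^p\Big)^{1/p}.
\]
The triangle inequality, Jensen's inequality and \eqref{eq:concave} give
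$\|Q\|_{s,1}\le\|Q\|_*\le\|Q\|_{s,q}$. Both bounds also hold when $\calS$ is fixed.
With suprema over nonzero $Q$ of degree at most $t$, redefine
\[
 F(s)\defined\ln\sup_Q\frac{\|Q\|_{s,q}}{\|Q\|_*},\qquad
 u(z)\defined\ln\sup_Q\frac{\|N_zQ\|_*}{\|Q\|_*}.
\]
As before, these are nonnegative, and $u$ is continuous and subharmonic. Let
$b\defined2^{q+1}$. From \eqref{eq:s2} we get $F(s)\le bt$, and $u(z)\le bt$ for
$|z|\le2$. We also get $F(s)=O(s)$ for fixed $n$ and $t$, because $\calS$ is
nonempty with probability at most $ns$. For $0\le\delta\le1$, H\"older's inequality
with $\lambda=\frac{\delta}{1+\delta}\cdot\frac q{q-1}\le2\delta$ and the second fact
give
\begin{equation}
\label{eq:holder2}
 \|Q\|_{s,1+\delta}\le\|Q\|_{s,1}^{1-\lambda}\|Q\|_{s,q}^\lambda
 \le e^{2\delta F(s)}\|Q\|_* .
\end{equation}

\medskip
\textit{The two estimates.}
Let $|w|^2\le1/b$. By \eqref{eq:dilute}, \eqref{eq:concave} and \eqref{eq:s1},
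\[
 \|N_{1-s+sw}Q\|_*^p\le\E_{\calS\sim s}\E_x
 \big\|(\Av_\calS|N_w^\calS Q|^q)^{1/q}\big\|^p\le\|Q\|_{s,1+(q-1)|w|^2}^p .
\]
Hence \eqref{eq:holder2} yields
\begin{equation}
\label{eq:A1}
 u(1-s+sw)\le b|w|^2F(s).
\end{equation}

Next let $0<\varepsilon\le1/b$. Define $\rho$, $P$, $Q$ and $\calR\subseteq\calS$ as in
the proof of Lemma \ref{lem:Fu}, with $\varepsilon$ in place of $\delta$. Put
$y_\calR\defined(\Av_\calR|\Av_{\calS\setminus\calR}Q|^q)^{1/q}$. Since $N_\rho^\calR$
contracts $L_q$, inequality \eqref{eq:mink} holds with exponent $q$, and so
$\|P\|_{\varepsilon s,q}^p\le\E\|y_\calR\|^p$. Fix $\calS$ and the coordinates outside
it. By Jensen's inequality, \eqref{eq:concave} and \eqref{eq:s3} with
$\delta=2^q\varepsilon$,
\[
 \big(\E_{\calR|\calS}\|y_\calR\|^p\big)^{1/p}
 \le\big\|(\E_{\calR|\calS}\,y_\calR^q)^{1/q}\big\|
 \le\big\|(\Av_\calS|Q|^{1+\delta})^{1/(1+\delta)}\big\| .
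\]
Thus $\|P\|_{\varepsilon s,q}\le\|Q\|_{s,1+\delta}$, and \eqref{eq:holder2} yields
\begin{equation}
\label{eq:A2}
 F(\varepsilon s)\le u\left(\frac{1-\varepsilon s}{1-s}\right)+b\varepsilon F(s).
\end{equation}

\medskip
\textit{Combining the estimates.}
Take $\varepsilon\defined(4b)^{-2}$. For small $\eta>0$, set
\[
 \gamma\defined\tfrac12+\eta,\quad\theta\defined4\pi\eta,\quad
 \kappa\defined\cos\big(\gamma(\pi-\theta)\big)=\sin\big(\pi(\eta+4\eta^2)\big),\quad
 \beta\defined\frac{b\tan^2\theta}{\kappa}.
\]
As $\eta\to0$, we have $\beta\to0$ and $\varepsilon^{-\gamma}\to4b$. Fix
$0<\eta<1/8$ so small that $\tan^2\theta\le1/b$, $\varepsilon^{-\gamma}\le8b$ and
$\beta<1/(16b)$. Let
\[
 \Lambda\defined\sup_{0<s\le1}\frac{F(s)}{s^\gamma}<\infty,\qquad
 C_0\defined\frac{b}{\kappa\varepsilon^2},\qquad U\defined\max\{\beta\Lambda,\ C_0t\}.
\]
Step 1 of the proof of Theorem \ref{thm:BM} applies, with \eqref{eq:A1} on the thin
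sector and $bt\le\kappa U$ on the arc. It gives $u(1+\zeta)\le U|\zeta|^\gamma$ for
$|\zeta|\le1$. Using \eqref{eq:A2} with $s\le\varepsilon$, as in Step 2, we find for
$0<r\le\varepsilon^2$ that
\[
 F(r)/r^\gamma\le8b\,(U+b\varepsilon\Lambda)=8bU+\Lambda/2 .
\]
For $\varepsilon^2\le r\le1$ we have $F(r)/r^\gamma\le bt/\varepsilon^2\le U$. Hence
$\Lambda\le16bU$, so $\beta\Lambda<U$, which forces $U=C_0t$. Cauchy's formula on the
circle $|z-1|=(C_0t)^{-1/\gamma}$ now gives
$\|LQ\|_*\le e\,(C_0t)^{1/\gamma}\|Q\|_*$. This proves the theorem with
$\alpha'=1/\gamma<2$. \qed

\end{document}
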